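\documentclass[12pt]{article}

\usepackage{amssymb}
\usepackage{amsmath,amsthm}
\usepackage{cite}
\usepackage{enumerate}
\usepackage{hyperref}

\hypersetup{colorlinks=true, linkcolor=blue, citecolor=blue, urlcolor=blue}

\newtheorem{theorem}{Theorem}
\newtheorem*{lemma}{Replication Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\DeclareMathOperator*{\avg}{avg}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}

\title{MOCICE-BCubed F$_1$: A Short Proof of Compliance with the Biclustering Meta-Evaluation Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
MOCICE-BCubed F$_1$ is an external evaluation measure for biclusterings, due to Rosales-M\'endez and Ram\'irez-Cruz. Their main result is that it agrees with CICE-BCubed F$_1$ on traditional clusterings and satisfies the five conditions of Patrikainen and Meil\u{a}. We give a shorter, self-contained proof, which allows arbitrary overlaps among both objects and features. The measure is built from averages, and an average does not change when all its terms are repeated equally often. One lemma based on this fact replaces the three calculations of the original proof. The two penalty conditions are read off the pair scores. This corrects a false step in the original proof of the first, and frees the second from an appeal to an earlier theorem.
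\end{abstract}

\section{Introduction}
\label{sec:intro}

A biclustering algorithm finds groups of objects and attaches a set of features to each group. An \emph{external measure} scores its output, the \emph{candidate}, against a \emph{gold standard}. The groups of the candidate are called \emph{clusters}, and those of the gold standard \emph{classes}. Measures are themselves judged by \emph{meta-evaluation conditions}, which prescribe how the score should respond to simple changes of the input.

Rosales-M\'endez and Ram\'irez-Cruz \cite{mocice} obtained the biclustering measure MOCICE-BCubed F$_1$ from their clustering measure CICE-BCubed F$_1$ \cite{cice}. Their main result, stated in six parts as Theorems 1 to 6 of \cite{mocice}, is that the two measures agree on traditional clusterings and that the new one satisfies the five conditions of Patrikainen and Meil\u{a} \cite{patrikainen06}. We know of no proof other than theirs. It expands the defining sums three times: for the agreement of the measures, for scale invariance and for copy invariance.

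Here we prove all six parts from the definitions. The three operations just mentioned are instances of a single one, and its only effect on precision and recall is to add variables on which the averaged quantity does not depend. Thus no sum has to be expanded.

Section~\ref{sec:background} recalls the conditions and discusses earlier work. Section~\ref{sec:proof} defines the measure and contains the proof, and Section~\ref{sec:conclusions} concludes.

\section{Background and previous work}
\label{sec:background}

Let $O$ be a finite set of objects and $F$ a finite set of features, and write $[k]=\{1,\ldots,k\}$. A \emph{bicluster} is a pair $(A,B)$ of nonempty sets $A\subseteq O$ and $B\subseteq F$. A \emph{biclustering} is a nonempty set of biclusters, which may overlap and need not cover $O$ or $F$. A traditional clustering is regarded as a biclustering by giving all its clusters the same feature set. The \emph{micro-objects transformation} of \cite{patrikainen06} replaces each bicluster $(A,B)$ by the set $A\times B$. It sends distinct biclusters to distinct sets.

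We take the conditions of \cite{patrikainen06} in the form, and with the labels, used in \cite{mocice}.

\begin{enumerate}[{B}.1-]
\item \textit{Penalty for non-intersection area}: The score strictly decreases when one or more objects lying in no cluster and no class are added to the candidate, as new singleton clusters or as members of existing clusters.

\item \textit{Background independence}: The score is unchanged when the underlying collection is enlarged and both biclusterings are kept as they are.

\item \textit{Scale invariance}: For every $k\geq1$, the score is unchanged when each bicluster $(A,B)$ of both biclusterings is replaced by $(A\times[k],B\times[k])$.

\item \textit{Copy invariance}: For every $k\geq1$, the score is unchanged when each of the two biclusterings is replaced by the disjoint union of $k$ copies of itself.

\item \textit{Multiple cluster coverage penalty}: The score is not optimal when the gold standard has several classes $(A_1,B_1),\ldots,(A_r,B_r)$ and the only cluster is $(\bigcup_iA_i,\bigcup_iB_i)$.
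\end{enumerate}

In B.5 it is understood that $r\geq2$, since for $r=1$ the candidate is the gold standard. Condition B.4 has two readings. The copies may lie \emph{side by side}, so that $(A,B)$ becomes the biclusters $(A\times\{t\},B\times\{t\})$, $t\in[k]$. They may also be \emph{superposed}, so that $(A,B)$ is listed $k$ times. The calculation in \cite{mocice} treats the second reading, and we treat both.

Two of the arguments in \cite{mocice} call for comment. The proof of B.1 asserts that recall is unchanged, which can fail when an existing cluster grows. If both biclusterings are $\{(\{1\},\{f\})\}$ and the object $2$ is added to the cluster, recall falls from $1$ to $1/2$. The proof of B.5 quotes the perfect match property of CICE-BCubed F$_1$ from \cite{cice}. That measure is defined for two clusterings covering the same set, whereas the cluster in B.5 may contain micro-objects that lie in no class. We use neither step.

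BCubed is due to Bagga and Baldwin \cite{bagga}. Amig\'o et al.\ \cite{amigo} extended it to overlapping clusterings, and we borrow their way of writing precision and recall as nested averages. Related scores are treated as expected values in \cite{abcde}. For partitions, invariance under replication of the objects is a familiar property of measures that depend only on proportions \cite{meila,gagolewski}. Our lemma applies the same idea to overlapping families, and replicates clusters along with objects. Other biclustering measures and conditions are compared in \cite{horta}.

\section{Our proof}
\label{sec:proof}

Let $\cG$ (the clusters) and $\cC$ (the classes) be nonempty finite families of nonempty finite sets. Repeated members, which arise only from superposed copies, are counted with multiplicity. Let $U_\cG$ be the union of all clusters, $E_\cG(x)$ the union of those containing $x$, and $\cG(x,y)$ the family of those containing both $x$ and $y$. The same notation applies to $\cC$. We write $\avg$ for the arithmetic mean and $J(G,C)=|G\cap C|/|G\cup C|$ for the Jaccard coefficient.

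For a pair of points $(x,y)$, possibly equal, put $g=|\cG(x,y)|$ and $c=|\cC(x,y)|$. Its two \emph{scores} $\varsigma(x,y)$ and $\tau(x,y)$ are $0$ if $\min(g,c)=0$. Otherwise they are
\begin{equation}\label{eq:scores}
\varsigma(x,y)=\min\Bigl(1,\frac cg\Bigr)\,\Phi(x,y),\qquad
\tau(x,y)=\min\Bigl(1,\frac gc\Bigr)\,\Phi(x,y),
\end{equation}
where
\begin{equation}\label{eq:phi}
\Phi(x,y)=\avg_{G\in\cG(x,y)}\ \max_{C\in\cC(x,y)}J(G,C).
\end{equation}
Precision, recall and their harmonic mean are
\begin{equation}\label{eq:PR}
P=\avg_{x\in U_\cG}\ \avg_{y\in E_\cG(x)}\varsigma(x,y),\quad
R=\avg_{x\in U_\cC}\ \avg_{y\in E_\cC(x)}\tau(x,y),\quad
F_1=\frac{2PR}{P+R}.
\end{equation}
These are the formulas of \cite{mocice}, where each sum is divided by its number of terms. Applied to two clusterings covering $O$, they define CICE-BCubed F$_1$. Applied to the micro-objects transforms of two biclusterings, they define MOCICE-BCubed F$_1$. They are unaffected by renaming the points.

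If $U_\cG$ and $U_\cC$ are disjoint, then $P=R=0$ and $F_1$ is undefined.\footnote{If one sets $F_1=0$ in this case, the invariance statements below remain true, and both scores compared in B.1 are $0$.} We therefore assume that they share a point $x$. Both scores of $(x,x)$ are then positive, and all scores lie in $[0,1]$, so $0<P,R\leq1$. The optimum of $F_1$ is $1$, attained when $\cG=\cC$.

\begin{lemma}
Let $S$ and $T$ be nonempty finite sets and let $m$ be a positive integer. Replace every member $D$ of $\cG$ and of $\cC$ by the sets $D\times S\times\{t\}$, $t\in T$, each listed $m$ times. Then $P$, $R$ and $F_1$ are unchanged.
\end{lemma}

\begin{proof}
The new members containing both $(x,s,t)$ and $(y,s',t)$ are the sets $D\times S\times\{t\}$ with $x,y\in D$, each listed $m$ times. The common factor $S\times\{t\}$ changes no Jaccard coefficient. The repetition changes neither the ratios in Eq.~\ref{eq:scores} nor the maximum and the average in Eq.~\ref{eq:phi}. Hence this pair has the same scores as $(x,y)$.

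In the new precision, the first point $(x,s,t)$ ranges over $U_\cG\times S\times T$ and the second over $E_\cG(x)\times S\times\{t\}$. Its value is therefore
\[
\avg_{(x,s,t)\in U_\cG\times S\times T}\ \ \avg_{(y,s')\in E_\cG(x)\times S}\varsigma(x,y)=P,
\]
as nothing depends on $s$, $s'$ or $t$. The same holds for $R$, with $\cC$ and $\tau$ in place of $\cG$ and $\varsigma$.
\end{proof}

The six parts of the main result follow, numbered as in \cite{mocice}.

\begin{theorem}\label{th:equiv}
Let $\cG$ and $\cC$ be traditional clusterings and let $X\subseteq F$ be nonempty. Then
\[
F_1\bigl(\{G\times X: G\in\cG\},\{C\times X: C\in\cC\}\bigr)=F_1(\cG,\cC).
\]
That is, MOCICE-BCubed F$_1$ agrees with CICE-BCubed F$_1$ on traditional clusterings.
\end{theorem}

\begin{proof}
Apply the lemma with $S=X$ and $|T|=m=1$.
\end{proof}

In the remaining proofs, $\cG$ and $\cC$ are the micro-objects transforms of the candidate and the gold standard.

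\begin{theorem}\label{th:B1}
Condition B.1 holds for MOCICE-BCubed F$_1$.
\end{theorem}

\begin{proof}
The added micro-objects form a nonempty set $N$ disjoint from $U_\cG\cup U_\cC$. A pair with a point in $N$ lies in no class, so its scores are $0$. Any other pair lies in the same classes and the same (possibly enlarged) clusters as before. Its scores cannot increase, because adding points of $N$ to $G$ preserves $G\cap C$ and can only enlarge $G\cup C$.

The ranges of the averages in $R$ are unchanged, so $R$ does not increase. Those in $P$ gain only points of $N$, which contribute zeros. Thus no old inner average increases and the $|N|$ new ones are $0$, so the new precision is at most $P\cdot|U_\cG|/(|U_\cG|+|N|)<P$. The harmonic mean of two positive numbers is strictly increasing in each, so $F_1$ strictly decreases.
\end{proof}

\begin{theorem}\label{th:B2}
Condition B.2 holds for MOCICE-BCubed F$_1$.
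\end{theorem}

\begin{proof}
Eqs.~\ref{eq:scores} to~\ref{eq:PR} involve only $\cG$ and $\cC$, and not $O$ or $F$.
\end{proof}

\begin{theorem}\label{th:B3}
Condition B.3 holds for MOCICE-BCubed F$_1$.
\end{theorem}

\begin{proof}
Up to the order of the coordinates, scaling replaces $A\times B$ by $A\times B\times[k]^2$. Apply the lemma with $S=[k]^2$ and $|T|=m=1$.
\end{proof}

\begin{theorem}\label{th:B4}
Condition B.4 holds for MOCICE-BCubed F$_1$, under both readings.
\end{theorem}

\begin{proof}
For superposed copies, apply the lemma with $m=k$ and $|S|=|T|=1$. For copies side by side, rename each micro-object $((o,t),(f,t))$ as $((o,f),t)$, and apply it with $T=[k]$ and $|S|=m=1$.
\end{proof}

\begin{theorem}\label{th:B5}
Condition B.5 holds for MOCICE-BCubed F$_1$.
\end{theorem}

\begin{proof}
Let $G$ be the only cluster. There are at least two classes, so some class $C$ differs from $G$. Take $x\in C\subseteq G$. If $x$ lies in a second class, then $\tau(x,x)\leq g/c\leq1/2$. If not, then $\tau(x,x)=J(G,C)<1$. In both cases $R<1$, and so $F_1<1$.
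\end{proof}

This completes the proof of the main result.

\begin{remark}
By Theorem~\ref{th:equiv}, every condition on traditional clusterings that holds for CICE-BCubed F$_1$ holds for MOCICE-BCubed F$_1$. In \cite{mocice} this is applied to five conditions, A.1 to A.5, for which compliance of CICE-BCubed F$_1$ is quoted from earlier work. We neither use nor reprove that quoted statement, and it needs a qualification. As worded in \cite{mocice}, the Rag Bag condition A.3 requires
\[
\cG_1=\{\{1,2,8\},\{9,10\},\{3,\ldots,7\}\}
\]
to score below
\[
\cG_2=\{\{1,2\},\{8,9,10\},\{3,\ldots,7\}\}
\]
against $\cC=\{\{1,\ldots,7\},\{8\},\{9\},\{10\}\}$. For partitions, Eq.~\ref{eq:PR} gives $|O|\cdot P=\sum_{G,C}|G\cap C|^2J(G,C)/|G|$, and the same for $R$ with denominator $|C|$. The first two clusters contribute $(17/18,\,31/21)$ to $(10P,10R)$ in $\cG_1$, but only $(19/21,\,57/49)$ in $\cG_2$. Hence $\cG_1$ scores higher, and that wording of A.3 fails for both measures. Theorems~\ref{th:equiv} to~\ref{th:B5} are not affected.
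\end{remark}

\section{Conclusions}
\label{sec:conclusions}

We have proved the six theorems of \cite{mocice} from the definition of the measure alone. Agreement with CICE-BCubed F$_1$, scale invariance and both forms of copy invariance are special cases of one lemma. The penalty for non-intersection area holds because no pair score rises while precision gains zero terms, and the multiple cluster coverage penalty is witnessed by a single pair $(x,x)$.

The argument uses little about the Jaccard coefficient. It applies equally to any similarity with values in $[0,1]$ that is positive on intersecting sets, equals $1$ exactly on equal sets, ignores a common Cartesian factor, and does not increase when the cluster gains points outside the class. The Dice coefficient $2|G\cap C|/(|G|+|C|)$ is an example.

\end{document}
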